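\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Hess}{\overline{\nabla}{}^2}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}

\title[Second-order conditions with a single matrix]{On the cones that admit second-order optimality conditions with a single matrix in $C^{1,1}$ optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
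For $C^{1,1}$ optimization problems, An and Tuyen proved that each direction $v$ of a certain tangent cone $K$ satisfies $\langle z,v\rangle\ge0$ for some element $z$ of the limiting second-order subdifferential of the Lagrangian. Any closed cone can occur as $K$. Assuming that the tangents are derivable, we determine all closed cones for which one can always take $z=Av$ with a single limiting Hessian $A$. They are the cones that fill a positive nodal domain of a copositive quadratic form up to quadric hollows. For a convex cone, $z$ can always be chosen linear in $v$ if and only if the cone is linearly isomorphic to the product of a subspace and a second-order cone.
\end{abstract}

\maketitle

\section{Introduction}

Hiriart-Urruty, Strodiot and Nguyen~\cite{HSN} introduced the generalized Hessian matrix of a function with locally Lipschitz gradient, and obtained necessary optimality conditions in which the matrix depends on the direction tested. Conditions of the same logical form, stated with the limiting second-order subdifferential of Mordukhovich~\cite{M}, were given by Chieu, Lee and Yen~\cite{CLY} and by Feng and Li~\cite{FL}. The recent conditions of Huyen, Jiao and Tuyen~\cite{HJT} for sparsity constraints also have this form.

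An and Tuyen~\cite[Theorem~3.5]{AT} proved the following for problems with equality and inequality constraints. Let $\bar x$ be a local solution at which the metric subregularity constraint qualification (MSCQ) holds, and let $(\bar\lambda,\bar\mu)$ be any Lagrange multiplier. Denote by $\mathcal L$ the Lagrangian and by $X^0$ the set of feasible points that are complementary to $\bar\lambda$. Then
\begin{equation}\label{AT}
\forall v\in T(\bar x,X^0)\quad \exists z\in\partial^2\mathcal L(\bar x,\bar\lambda,\bar\mu)(v):\quad \langle z,v\rangle\ge0 .
\end{equation}
A special feature of this result is that the contingent cone $T(\bar x,X^0)$ is not linearized. It need not be polyhedral or convex, and we shall see that it can be any closed cone.

For $C^2$ data, \eqref{AT} says that one matrix is copositive on the cone, whatever the cone may be. We ask: \emph{for which cones does this remain true with $C^{1,1}$ data?}

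We answer this question for all closed cones $K$, with the matrix taken among the limiting Hessians of the Lagrangian. Call a connected component of $\{q<0\}$ a \emph{hollow} of $K$ if the quadratic form $q$ is nonnegative on $K$ and the boundary of the component lies in $K$. For a nonzero cone of derivable tangents, a single matrix always exists if and only if $K$ and its hollows cover a component of $\{q_0>0\}$ for some quadratic form $q_0$ that is nonnegative on $K$ (Theorems~\ref{thm-nec} and~\ref{thm-char}). For instance, the cone over an Apollonian gasket has this property, whereas the cone over a triangle does not. Among convex cones only the Lorentz cones have it, and on every other convex cone there may be no linear choice of $z$ at all (Theorem~\ref{thm-convex}). This gives a characterization of ellipsoids by an optimality condition.

The closest earlier result known to us is the case $K=\R^n$, which follows from the lemma of Jensen~\cite{J} and Slodkowski; see \cite[Theorem~1.8]{HL}. Other relations between generalized Hessians and viscosity subjets are studied in~\cite{BDS}. The word ``hollow'' is borrowed from Yang, Anstreicher and Burer~\cite{YAB}, who showed that deleting non-intersecting ellipsoids preserves the exactness of convex relaxations of quadratic programs; see also~\cite{AKW}. Those works concern quadratic objectives, for which our question is trivial. Our proofs use standard devices from elliptic equations, namely blow-ups, comparison with homogeneous solutions, Picone's identity and Perron's method (see~\cite{CIL} for the last). We also use directional convexity~\cite{MP} and a regularization of Lasry--Lions type~\cite{LL}.

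Section~\ref{S2} contains notation and auxiliary facts. The optimality condition is proved in Section~\ref{S3}, and Section~\ref{S4} shows that it holds for no other cones. Convex cones and linear selections are treated in Section~\ref{S5}. The last section contains some concluding remarks.

\section{Preliminaries}\label{S2}

We denote by $\Sp$ the unit sphere of $\R^n$. A \emph{cone} is a set invariant under multiplication by positive numbers. Closed cones are assumed nonempty, and half-spaces have the origin on their boundary. A function $u$ is called \emph{homogeneous} if $u(tx)=t^2u(x)$ for all $t>0$. A quadratic form is \emph{$K$-copositive} if it is nonnegative on $K$, and a matrix $A$ is $K$-copositive if the form $\langle Av,v\rangle$ is. The class $C^{1,1}(\R^n)$ consists of the differentiable functions with locally Lipschitz gradient.

\begin{definition}[see {\cite{HSN,M,RW}}]
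Let $\varphi\in C^{1,1}(\R^n)$. Its \emph{limiting second-order subdifferential} at $\bar x$ is given by
\[
\partial^2\varphi(\bar x)(v)=\partial\langle v,\nabla\varphi\rangle(\bar x),\qquad v\in\R^n,
\]
that is, by the limits of Fr\'echet subgradients of $\langle v,\nabla\varphi\rangle$ at points tending to $\bar x$. The set $\Hess\varphi(\bar x)$ of \emph{limiting Hessians} consists of the limits of $\nabla^2\varphi(x_k)$, where $x_k\to\bar x$ and $\nabla\varphi$ is differentiable at $x_k$. Its convex hull is the \emph{generalized Hessian}.
\end{definition}

The set $\Hess\varphi(\bar x)$ is a nonempty compact set of symmetric matrices. By the definitions,
\begin{equation}\label{sel}
Av\in\partial^2\varphi(\bar x)(v)\qquad\text{for all } A\in\Hess\varphi(\bar x),\ v\in\R^n .
\end{equation}

A vector $v$ belongs to the contingent cone $T(\bar x,Y)$ if $\dist(\bar x+tv,Y)/t\to0$ along some sequence $t\downarrow0$. It is a \emph{derivable tangent} if this holds along every such sequence.

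A \emph{nodal domain} of a quadratic form $q$ is a connected component of $\{q\ne0\}$. It is called positive or negative according to the sign of $q$ on it. The next facts are read off from the canonical form of $q$.

\begin{proposition}\label{nodal}
Let $N$ be a nodal domain of a quadratic form $q$.

{\rm(i)} The set on which $q$ has the same sign as on $N$ is $N\cup(-N)$. One has $N\neq-N$ exactly when $q$ has only one eigenvalue of this sign, and then $N$ is convex.

{\rm(ii)} If $q$ is indefinite, then $\{q=0\}=\bd N\cup(-\bd N)$.
\end{proposition}

Let $\varphi\in C^{1,1}(\R^n)$ satisfy $\varphi(0)=0$ and $\nabla\varphi(0)=0$, and put $\varphi_t(x)=t^{-2}\varphi(tx)$. A \emph{blow-up} of $\varphi$ is a locally uniform limit of $\varphi_{t_k}$ with $t_k\downarrow0$. By the Arzel\`a--Ascoli theorem, the set $\mathcal B(\varphi)$ of blow-ups is nonempty and compact for locally uniform convergence, and its members have Lipschitz gradients with a common constant $\ell$. If $\psi\in\mathcal B(\varphi)$, then $\psi_t\in\mathcal B(\varphi)$ for all $t>0$.

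We shall need the following version of Jensen's lemma~\cite{J}.

\begin{lemma}\label{jensen}
Let $\psi\in\mathcal B(\varphi)$ and let $q$ be a quadratic form on a subspace $V$. If $\psi|_V-q$ has a local minimum at some $x_0\in V$, then there is $A\in\Hess\varphi(0)$ with $\langle Av,v\rangle\ge2q(v)$ for all $v\in V$.
\end{lemma}

\begin{proof}
Write $x=y+z$ with $y\in V$ and $z\in V^\perp$. We have
\[
\psi(y+z)\ge\psi(y)+\langle\nabla\psi(x_0),z\rangle-\ell\|y-x_0\|\|z\|-\tfrac{\ell}{2}\|z\|^2 .
\]
Hence, given $\varepsilon>0$, the function
\[
\chi(x)=\psi(x)-q(y)-\langle\nabla\psi(x_0),z\rangle+\varepsilon\|y-x_0\|^2+\gamma\|z\|^2
\]
has a strict local minimum at $x_0$ when $\gamma$ is large. Let $\varphi_{t_k}\to\psi$, and define $\chi_k$ by putting $\varphi_{t_k}(x)$ in place of the term $\psi(x)$. For a small closed ball $U$ around $x_0$ and large $k$, we have $\chi_k(x_0)<\min_{\bd U}\chi_k$. So for every sufficiently small $\xi$, the function $\chi_k-\langle\xi,\cdot\rangle$ attains its minimum over $U$ at an interior point, where $\nabla\chi_k=\xi$.

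The Lipschitz map $\nabla\chi_k$ sends the null set of its nondifferentiability points to a null set. Thus it is differentiable at one of these minimum points $x_k$, and $\nabla^2\chi_k(x_k)\succeq0$. This gives
\[
\langle\nabla^2\varphi(t_kx_k)v,v\rangle\ge2q(v)-2\varepsilon\|v\|^2,\qquad v\in V.
\]
It remains to let $k\to\infty$ and then $\varepsilon\downarrow0$ along subsequences.
\end{proof}

\section{Second-order necessary optimality conditions with a single matrix}\label{S3}

Consider the problem
\begin{equation}\tag{P}\label{P}
\min\{f(x)\mid g_i(x)\le0,\ i\in I,\ \ h_j(x)=0,\ j\in J\},
\end{equation}
where $I$, $J$ are finite and all functions belong to $C^{1,1}(\R^n)$. Let $X$ be its feasible set, and put
\[
\mathcal L(x,\lambda,\mu)=f(x)+\sum_{i\in I}\lambda_ig_i(x)+\sum_{j\in J}\mu_jh_j(x).
\]
The set $\Lambda(\bar x)$ of Lagrange multipliers at $\bar x\in X$ consists of the pairs $(\bar\lambda,\bar\mu)$ with $\bar\lambda\ge0$, $\nabla_x\mathcal L(\bar x,\bar\lambda,\bar\mu)=0$ and $\bar\lambda_ig_i(\bar x)=0$ for all $i$. As in~\cite{AT}, each multiplier determines the set
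\[
X^0=\{x\in X\mid\bar\lambda_ig_i(x)=0,\ i\in I\}.
\]
A constraint system satisfies the MSCQ at $\bar x$ if, near $\bar x$, the distance to its solution set is at most a constant times the total violation of the constraints.

\begin{definition}\label{def-perf}
Let $K$ be a closed cone. Quadratic forms, nodal domains and boundaries are taken here in the space $\spn K$.

(i) A \emph{hollow} of $K$ is a negative nodal domain $H$ of a $K$-copositive form such that $\bd H\subset K$.

(ii) $K$ is a \emph{perforated quadric cone} if $K=\{0\}$, or if some positive nodal domain of a $K$-copositive form is covered by $K$ and its hollows.
\end{definition}

Observe that a hollow is a connected component of $\spn K\setminus K$ and does not meet $-K$.

\begin{example}\label{ex-perf}
(a) Put $\mathbb L^0=\{0\}$ and $\mathbb L^b=\{(t,y)\in\R\times\R^{b-1}\mid t\ge\|y\|\}$ for $b\ge1$. By a \emph{Lorentz cone} we mean the image of some $\R^a\times\mathbb L^b$, $a,b\ge0$, under an injective linear map. This includes subspaces, half-spaces and intersections of two half-spaces. A nonzero Lorentz cone is the closure of a positive nodal domain in its span, so it is a perforated quadric cone.

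(b) If $q$ is indefinite, then $\{q\ge0\}$ and $\{q=0\}$ are perforated quadric cones. In the second case both $q$ and $-q$ are copositive, so every nodal domain of $q$ is a hollow.

(c) Remove from a closed disc any family of pairwise disjoint open discs contained in it. The closed cone in $\R^3$ over the remaining set is a perforated quadric cone, since the cones over the removed discs are hollows. The cone over an Apollonian gasket is of this kind.
\end{example}

\begin{proposition}\label{prop-pos}
Let $K$ be a perforated quadric cone, and let $\varphi\in C^{1,1}(\R^n)$ satisfy $\varphi(0)=0$ and $\nabla\varphi(0)=0$. If every blow-up of $\varphi$ is nonnegative on $K$, then $\Hess\varphi(0)$ contains a $K$-copositive matrix.
\end{proposition}

\begin{proof}
We may assume that $V=\spn K\neq\{0\}$. Let $q$ be a $K$-copositive form on $V$, and let $N$ be a nodal domain of $q$ such that all blow-ups are nonnegative on $\bd N$. Let $s=\pm1$ be the sign of $q$ on $N$. For $\eta>0$ put
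\[
\tau_\eta=\inf\left\{\frac{\psi(x)+\eta}{|q(x)|}\ \Big|\ \psi\in\mathcal B(\varphi),\ x\in N\cap\Sp\right\}.
\]
A minimizing sequence has a cluster point $(\psi,x_0)\in\mathcal B(\varphi)\times\cl N$. If $x_0\in\bd N$, the quotients would tend to $+\infty$ along a subsequence. Hence $x_0\in N$, and the infimum is finite and attained. Since $\mathcal B(\varphi)$ is invariant under rescaling,
\[
\psi(x)+\eta\|x\|^2-s\tau_\eta q(x)\ge0\qquad\text{for all }x\in N,
\]
with equality at $x_0$. Lemma~\ref{jensen} yields $A_\eta\in\Hess\varphi(0)$ such that
\[
\langle A_\eta v,v\rangle\ge2s\tau_\eta q(v)-2\eta\|v\|^2,\qquad v\in V .
\]
If $s\tau_\eta\ge0$ for all small $\eta$, then any cluster point of $A_\eta$ as $\eta\downarrow0$ is $K$-copositive.

It remains to choose $N$. If some blow-up is negative at a point of a hollow, let $N$ be that hollow. Then $\bd N\subset K$, $s=-1$, and $\tau_\eta<0$ for small $\eta$. Otherwise all blow-ups are nonnegative on $K$ and on its hollows, and hence on the closure of the positive nodal domain in Definition~\ref{def-perf}(ii). Taking this domain as $N$, we get $s=1$ and $\tau_\eta\ge0$.
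\end{proof}

The next theorem covers local solutions ($\rho=0$) as well as isolated local solutions of order~$2$ ($\rho>0$).

\begin{theorem}\label{thm-nec}
Let $\bar x\in X$ and $\rho\ge0$ satisfy $f(x)\ge f(\bar x)+\frac\rho2\|x-\bar x\|^2$ for all $x\in X$ near $\bar x$, and let $(\bar\lambda,\bar\mu)\in\Lambda(\bar x)$. Let $K$ be a perforated quadric cone consisting of derivable tangents to $X^0$ at $\bar x$. Then there is a limiting Hessian $A$ of $\mathcal L(\cdot,\bar\lambda,\bar\mu)$ at $\bar x$ such that
\[
Av\in\partial^2\mathcal L(\bar x,\bar\lambda,\bar\mu)(v)\quad\text{and}\quad\langle Av,v\rangle\ge\rho\|v\|^2\qquad\text{for all }v\in K.
\]
\end{theorem}

\begin{proof}
Put $\varphi(x)=\mathcal L(\bar x+x,\bar\lambda,\bar\mu)-f(\bar x)-\frac\rho2\|x\|^2$. Then $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Since the Lagrangian equals $f$ on $X^0$, we have $\varphi\ge0$ on $X^0-\bar x$ near the origin. Let $\varphi_{t_k}\to\psi$ and $v\in K$. By derivability there are $v_k\to v$ with $\bar x+t_kv_k\in X^0$, so $\psi(v)=\lim\varphi_{t_k}(v_k)\ge0$. Now apply Proposition~\ref{prop-pos} and~\eqref{sel}.
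\end{proof}

\section{Characterization of the admissible cones}\label{S4}

For a closed cone $K\subset\R^n$, put
\[
\mathcal F(K)=\{\varphi\in C^{1,1}(\R^n)\mid\varphi(0)=0,\ \nabla\varphi(0)=0,\ \varphi\ge0\text{ on }K\}.
\]
A \emph{barrier} for $K$ is a homogeneous function $\varphi\in C^{1,1}(\R^n)$ that is positive on $K\setminus\{0\}$ and has no $K$-copositive matrix in $\Hess\varphi(0)$. The main result of the paper is the following.

\begin{theorem}\label{thm-char}
For a closed cone $K\subset\R^n$, the following assertions are equivalent:

{\rm(i)} $K$ is a perforated quadric cone.

{\rm(ii)} For every $\varphi\in\mathcal F(K)$, the set $\Hess\varphi(0)$ contains a $K$-copositive matrix.

{\rm(iii)} $K$ has no barrier.
\end{theorem}

Proposition~\ref{prop-pos} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. We prepare the remaining implication with four lemmas. A barrier on $\spn K$, composed with the orthogonal projection, is a barrier on $\R^n$. Also, every closed cone in a line satisfies~(i). Until the end of the proof we therefore assume that $\spn K=\R^n$ and $n\ge2$.

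For a symmetric matrix $A$ put
\[
F(A)=\min\{\langle Av,v\rangle\mid v\in K\cap\Sp\}.
\]
We call $u$ a \emph{$c$-supersolution at $x$} if $F(\nabla^2p)\le-c$ for every polynomial $p$ of degree at most~$2$ such that $u-p$ has a local minimum at $x$. For homogeneous $u$, this property passes from $x$ to $tx$ for all $t>0$. Finally, put
\[
D=(-K)\setminus K,\qquad \Omega_0=\{\omega\in\R^n\mid[d,\omega]\cap K=\emptyset\text{ for some }d\in D\}.
\]
The set $\Omega_0$ is open and contains $D$. The first lemma shows that, in constructing a barrier, we may disregard both smoothness and compact parts of $\Omega_0$.

\begin{lemma}\label{lem-reg}
Let $u$ be continuous, homogeneous and positive on $K\setminus\{0\}$. Suppose that $u$ is a $c$-supersolution at every point of $\Sp\setminus Z$, where $c>0$ and $Z\subset\Omega_0\cap\Sp$ is compact. Then $K$ has a barrier.
\end{lemma}

\begin{proof}
\emph{Step 1: removal of $Z$.} Let $\omega\in Z$, and take $d\in D$ with $[d,\omega]\cap K=\emptyset$. This segment misses the origin, so it projects centrally onto a segment $\Sigma$ in an affine hyperplane not containing $0$, and $\Sigma\cap K=\emptyset$. In this hyperplane choose closed ellipsoids $E$, $E'$ disjoint from $K$, with $\Sigma$ in the interior of $E$ and $E$ in the interior of $E'$. Let $O$ be the open cone over the interior of $E'$. Homogenizing the equation of $E$ gives a quadratic form $q$ with
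\[
q(\omega)<0,\qquad q(d)<0,\qquad q>0\ \text{ on }\bd O\setminus\{0\}.
\]
Since $-d\in K$, we have $F(\nabla^2q)<0$.

Cover $Z$ by finitely many sets $O_j\cap\{q_j<0\}$ of this kind. Let $u_0(x)$ be the least of $u(x)$ and the numbers $\gamma q_j(x)$ with $x\in O_j$. For large $\gamma$ we have $u_0<u$ on $Z$, and $\gamma q_j>u$ on $\bd O_j\setminus\{0\}$ for every $j$. Thus $u_0$ is continuous and homogeneous, and $u_0=u$ on $K$. If $u_0-p$ has a local minimum at $x\in\Sp$, the same holds with $u_0$ replaced by a function attaining the least value at $x$. That function is either some $\gamma q_j$, or it is $u$, in which case $x\notin Z$. After decreasing $c$, it follows that $u_0$ is a $c$-supersolution at every $x\ne0$.

\emph{Step 2: the Moreau envelope.} For $a>\max_\Sp|u_0|$ put
\[
u_1(x)=\min_y\{u_0(y)+a\|x-y\|^2\}.
\]
This function is homogeneous, and $u_1-a\|\cdot\|^2$ is concave. It increases to $u_0$ as $a\to\infty$ \cite[Theorem~1.25]{RW}. By Dini's theorem we can fix $a$ so that $u_1>0$ on $K\cap\Sp$. For $x\neq0$ a minimizer $y$ is nonzero, because $u_1(x)\le u_0(x)<a\|x\|^2$. If $u_1-p$ has a local minimum at $x$, then $u_0-p(\cdot+x-y)$ has one at $y$. Hence $u_1$ is a $c$-supersolution at every $x\ne0$.

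\emph{Step 3: the convex envelope.} For $b>\max_\Sp|u_1|$, let $\Gamma$ be the convex envelope of $u_1+b\|\cdot\|^2$, and put $\varphi=\Gamma-b\|\cdot\|^2$. Then $\varphi$ is homogeneous, $\varphi\le u_1$, and
\begin{equation}\label{env}
\varphi(x)=\min\sum_it_i\big(u_1(x_i)+b\|x_i-x\|^2\big).
\end{equation}
The minimum is over convex combinations $x=\sum t_ix_i$ with $t_i>0$, and it is attained by coercivity \cite[Corollary~3.47]{RW}. Translating all $x_i$ by $\pm\xi$ gives
\[
\varphi(x+\xi)+\varphi(x-\xi)-2\varphi(x)\le2a\|\xi\|^2.
\]
So $\varphi-a\|\cdot\|^2$ is concave while $\varphi+b\|\cdot\|^2$ is convex, which implies $\varphi\in C^{1,1}(\R^n)$; see~\cite{LL}. By~\eqref{env}, $\varphi(x)\ge\min_y\{u_1(y)+b\|y-x\|^2\}$. As in Step~2, $\varphi>0$ on $K\cap\Sp$ for large $b$.

Suppose that $A=\nabla^2\varphi(x)$ exists at $x\ne0$. All eigenvalues of $A$ lie in $[-2b,2a]$. If $\varphi(x)=u_1(x)$, then for each $\varepsilon>0$ the second-order Taylor polynomial of $\varphi$ at $x$, minus $\varepsilon\|\cdot-x\|^2$, touches $u_1$ from below at $x$. Hence $F(A)\le-c$. If $\varphi(x)<u_1(x)$, then some $x_i$ in~\eqref{env} differs from $x$, and $\Gamma$ is affine on the convex hull of the $x_i$. So $A$ has a unit eigenvector with eigenvalue $-2b$, and
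\[
F(A)\le2a-2b\kappa,\qquad\text{where }\ \kappa=\min_{e\in\Sp}\max_{v\in K\cap\Sp}\langle e,v\rangle^2 .
\]
Here $\kappa>0$ because $K$ spans $\R^n$. Thus for large $b$ we have $F(A)\le-c$ in both cases. If $\nabla\varphi$ is differentiable at $0$, then $\varphi$ is a quadratic form and the same bound holds there. Therefore $F\le-c$ on $\Hess\varphi(0)$.
\end{proof}

\begin{lemma}\label{lem-support}
For every $v\notin K\cup(-K)$ there is an indefinite $K$-copositive form $q$ such that $q(v)<0$ and $K\cap\{q=0\}$ contains a basis of $\R^n$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the set of finite sums $\sum x_ix_i^\top$ with $x_i\in K$. It is a closed convex cone, being generated by a compact set of matrices of trace one. It contains a positive definite matrix $M_0$, and it does not contain $vv^\top$. Put $M_t=(1-t)M_0+tvv^\top$, and let $t_0<1$ be the largest $t\in[0,1]$ with $M_t\in\mathcal C$. Since $M_{t_0}$ is positive definite, so is the metric projection $M$ of $M_t$ onto $\mathcal C$ when $t$ is slightly larger than $t_0$.

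In the trace inner product, the matrix $Q=M-M_t\neq0$ satisfies $\langle Q,\cdot\rangle\ge0$ on $\mathcal C$, $\langle Q,M\rangle=0$ and $\langle Q,M_t\rangle<0$. Hence $q(x)=\langle Qx,x\rangle$ is $K$-copositive and $q(v)<0$. If $M=\sum x_ix_i^\top$ with $x_i\in K$, then the $x_i$ span $\R^n$ and $q(x_i)=0$. A nonzero form whose zeros span the space is indefinite.
\end{proof}

If the basis in Lemma~\ref{lem-support} is taken as the coordinate basis, then $q$ is harmonic. This allows us to use the following alternative.

\begin{lemma}\label{lem-alt}
Let $q\ne0$ be a $K$-copositive form with $\Delta q=0$, and let $B$ be an open subset of $\Sp$ disjoint from $K$. Then at least one of the following holds:

{\rm(a)} There is a homogeneous $u\in C^\infty(\R^n\setminus\{0\})$ with $u>0$ on $K\cap\Sp$ and $\Delta u<0$ on $\Sp\setminus B$.

{\rm(b)} There is a nodal domain $N$ of $q$ with $\bd N\subset K$ and $N\cap B=\emptyset$.
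\end{lemma}

\begin{proof}
For homogeneous $u$ we have $\Delta u=\mathcal Eu$ on $\Sp$, where $\mathcal E=\Delta_\Sp+2n$ and $\Delta_\Sp$ is the Laplace--Beltrami operator. Suppose that (a) fails. Then the pairs $(u,-\mathcal Eu)$ with $u\in C^\infty(\Sp)$ form a subspace of $C(K\cap\Sp)\times C(\Sp\setminus B)$ that misses the open convex cone of strictly positive pairs. By the Hahn--Banach theorem, there are finite nonnegative measures $\sigma$ on $K\cap\Sp$ and $\nu$ on $\Sp\setminus B$, not both zero, such that
\[
\int u\,d\sigma=\int\mathcal Eu\,d\nu\qquad\text{for all }u\in C^\infty(\Sp).
\]
Thus $\mathcal E\nu=\sigma$ as distributions, and in particular $\nu\ne0$. The choice $u=q$ shows that $\sigma$ is supported in $S_0=K\cap\{q=0\}\cap\Sp$.

Since $\Delta_\Sp\nu$ is a finite measure and the Green function of $\Sp$ is integrable, $\nu$ has an integrable density $w\ge0$. By Weyl's lemma, $w$ is smooth and $\mathcal Ew=0$ on $\Sp\setminus S_0$. By the strong minimum principle, on each component of $\Sp\setminus S_0$ either $w\equiv0$ or $w>0$. As $\{q=0\}\cap\Sp$ is a null set, there is a nodal domain $N$ such that $w>0$ on the component $U$ of $\Sp\setminus S_0$ containing $N\cap\Sp$. Since $\nu(B)=0$, we have $N\cap B=\emptyset$.

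For $\varepsilon>0$, let $\zeta=\max\{|q|-\varepsilon,0\}$ on $N\cap\Sp$. This is a Lipschitz function with compact support in $N\cap\Sp$. Multiply $\mathcal Ew=0$ by $\zeta^2/w$, multiply $\mathcal E|q|=0$ by $\zeta$, and integrate by parts over $N\cap\Sp$. This gives, in turn, the two equalities
\[
\int w^2\big\|\nabla_\Sp(\zeta/w)\big\|^2=\int\big(\|\nabla_\Sp\zeta\|^2-2n\zeta^2\big)=2n\varepsilon\int\zeta .
\]
Letting $\varepsilon\downarrow0$ and using Fatou's lemma, we see that $q/w$ is a nonzero constant on $N\cap\Sp$. So the restriction of $w$ to $N\cap\Sp$ tends to zero at every point of $\bd N\cap\Sp$. Such a point lying outside $S_0$ would belong to $U$, where $w$ is continuous and positive. Hence $\bd N\cap\Sp\subset S_0$, and (b) holds.
\end{proof}

The last lemma produces supersolutions by a different mechanism, which is needed when $K$ is not symmetric.

\begin{lemma}\label{lem-lam}
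Let $\Omega$ be an open cone that meets every open half-space and satisfies $\bd\Omega\subset K$ and $\Omega\cap(-\Omega)=\emptyset$. Then there are a compact set $Z\subset\Omega\cap\Sp$ and a continuous homogeneous function, positive on $\Sp$, that is a $2$-supersolution at every point of $\Sp\setminus Z$.
\end{lemma}

\begin{proof}
We first show that the cone $G=\bd\Omega\cap(\Omega+\Omega)$ is dense in $\bd\Omega$. Let $\omega\in\Omega$, and let $a$ be a point of $\R^n\setminus\Omega$ nearest to $\omega$. Such points $a$ are dense in $\bd\Omega$. Choose $x\in\Omega$ with $\langle x,a-\omega\rangle>0$. For small $\varepsilon>0$ the point $a-\varepsilon x$ is closer to $\omega$ than $a$ is, so it lies in $\Omega$. Thus $a\in G$.

Every open half-space meets both $\Omega$ and $-\Omega$. Hence it meets $\bd\Omega$, and therefore $G$. By separation $0\in\co G$, so we can write
\[
0=a_1+\dots+a_m,\qquad a_i=\omega_i+\omega_i'\in K,\qquad\omega_i,\omega_i'\in\Omega .
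\]
Choose an open cone $\Omega'$ containing all $\omega_i$ and $\omega_i'$ such that $Z=\cl\Omega'\cap\Sp$ lies in $\Omega$. Call a function \emph{$K$-convex} if it is convex on every line with direction in $K$. Put
\[
\Phi=\sup\{w\mid w\colon\R^n\to\R\text{ is $K$-convex and }w\le\|\cdot\|^2\text{ on }\Omega'\}.
\]
Then $\Phi$ is $K$-convex and homogeneous, possibly with infinite values, and $\Phi\ge\|\cdot\|^2$.

We claim that $\Phi$ is finite. The interior $W$ of $\{\Phi<\infty\}$ is an open cone containing $\Omega'$. It contains every segment that has its endpoints in $W$ and its direction in $K$, as one sees by translating the segment slightly. The segment $[\omega_i,-\omega_i']$ meets $\bd\Omega$ at a point $(1-t)\omega_i-t\omega_i'$ with $0<t<1$. Hence the points $\omega_i/t$ and $\omega_i'/(1-t)$ of $W$ differ by a vector of $K$. Since $a_i$ lies between them, $a_i\in W$. Next, if $x\in W$, then $x+sa_i=s(a_i+x/s)\in W$ for large $s$, and so $x+a_i\in W$. It follows that $0=a_1+\dots+a_m\in W$. As $W$ is an open cone, $W=\R^n$.

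In a basis taken from $K$, the finite function $\Phi$ is convex in each variable, so it is continuous; see~\cite{MP}. Suppose that $\Phi-p$ has a local minimum at $x\in\Sp\setminus Z$, where $p$ has degree at most~$2$, $p(x)=\Phi(x)$ and $F(\nabla^2p)>0$. Take a closed ball around $x$, of radius $r$, that misses $\Omega'$ and on which $\Phi\ge p$. For small $\delta>0$ the polynomial
\[
\tilde p=p+\delta\big(r^2/2-\|\cdot-x\|^2\big)
\]
is $K$-convex, and $\tilde p<\Phi$ near the boundary of the ball. Replacing $\Phi$ by $\max\{\Phi,\tilde p\}$ in the ball gives an admissible function that exceeds $\Phi$ at $x$, a contradiction. So $\Phi$ is a $0$-supersolution on $\Sp\setminus Z$, and $2\Phi-\|\cdot\|^2$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-char}]
It remains to prove (iii)$\Rightarrow$(i). Suppose that $K$ has no barrier. Let $\Omega$ be the union of the components of $\R^n\setminus K$ that meet $D$. It is an open cone, possibly empty, with $D\subset\Omega$ and $\bd\Omega\subset K$. It meets no hollow.

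For each $v\notin K\cup(-K)$, fix a form $q_v$ as in Lemma~\ref{lem-support}. We claim that $q_v$ has a nodal domain $N_v$ with
\begin{equation}\label{claim}
\bd N_v\subset K\qquad\text{and}\qquad N_v\cap D=\emptyset .
\end{equation}
Neither the claim nor the absence of barriers depends on the linear coordinates. So we may assume that the coordinate vectors lie in $K\cap\{q_v=0\}$. Then $\Delta q_v=0$ and $F(A)\le\frac1n\operatorname{tr}A$. If the claim fails, choose a point of $D\cap\Sp$ in each nodal domain whose boundary lies in $K$. Let $B$ be an open neighborhood in $\Sp$ of this finite, possibly empty, set, with $\cl B\subset\Omega_0$. Alternative~(b) of Lemma~\ref{lem-alt} is excluded, so we obtain a function $u$ as in~(a). It is a $c$-supersolution on the compact set $\Sp\setminus B$ for some $c>0$. Lemma~\ref{lem-reg} with $Z=\cl B$ now gives a barrier, a contradiction. This proves~\eqref{claim}.

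By~\eqref{claim}, a component of $\R^n\setminus K$ that meets $N_v$ is contained in $N_v$ and misses $D$. Hence
\begin{equation}\label{miss}
N_v\cap\Omega=\emptyset .
\end{equation}
Also, $\{q_v=0\}\subset K\cup(-K)$ by Proposition~\ref{nodal}(ii). Let $H_v$ be the negative nodal domain of $q_v$ containing $v$. Either $\bd H_v\subset K$, and $H_v$ is a hollow, or $\bd H_v$ meets $D$, and $H_v\subset\Omega$. Consequently, $\R^n\setminus\Omega$ is the union of $K$ and its hollows.

Suppose now that (i) fails. Then $\Omega$ meets every positive nodal domain of every $K$-copositive form. Applying this to the forms $\langle e,\cdot\rangle^2$, we see that $\Omega$ meets every open half-space. By~\eqref{miss}, each $N_v$ is negative, so $N_v=H_v$ or $N_v=-H_v$. Thus at least one of $v$ and $-v$ lies outside $\Omega$. The same is obvious for $v\in K\cup(-K)$. Therefore $\Omega\cap(-\Omega)=\emptyset$.

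Finally, $\Omega\subset\Omega_0$. Indeed, let $v\in\Omega\setminus D$. Then $v\notin K\cup(-K)$, and~\eqref{miss} gives $H_v\ne N_v=-H_v$. So $H_v$ is convex by Proposition~\ref{nodal}(i). It is not a hollow, so there is $d\in D\cap\bd H_v$. The segment $[d,v]$ lies in $H_v\cup\{d\}$ and misses $K$, whence $v\in\Omega_0$.

Lemmas~\ref{lem-lam} and~\ref{lem-reg} now produce a barrier, which is a contradiction.
\end{proof}

We next transfer the result to problem~\eqref{P}. Taking $\varphi=\|\cdot\|^2$ below shows that every closed cone occurs in~\eqref{AT}.

\begin{corollary}\label{cor-real}
Let $K\subset\R^n$ be a closed cone, and let $\varphi\in C^{1,1}(\R^n)$ be homogeneous and positive on $K\setminus\{0\}$. There is a problem~\eqref{P} in the variables $(x,y)\in\R^n\times\R$, with two inequality constraints, such that:

{\rm(i)} the origin is an isolated local solution of order~$2$ at which the MSCQ holds;

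{\rm(ii)} for some Lagrange multiplier, $X^0=K\times\{0\}$ and the Lagrangian equals $\varphi(x)$.

\noindent In particular, if $K$ is not a perforated quadric cone, the conclusion of Theorem~\ref{thm-nec} can fail for the cone $T(0,X^0)=K\times\{0\}$, even with $\rho=0$.
\end{corollary}

\begin{proof}
Every closed subset of $\Sp$ is the zero set of a smooth nonnegative function. Hence there is a homogeneous $\theta\ge0$, smooth off the origin, whose zero set is $K$; in particular $\theta\in C^{1,1}(\R^n)$. After multiplying $\theta$ by a large constant, we have $\varphi+\theta\ge c\|\cdot\|^2$ for some $c>0$. Consider
\begin{equation}\label{model}
\min\{y+\varphi(x)-\theta(x)\mid -y\le0,\ \ 2\theta(x)-y\le0\}.
\end{equation}
The feasible set is $\{y\ge2\theta(x)\}$. The distance to it is at most $\max\{2\theta(x)-y,0\}$, so the MSCQ holds. The objective is at least $(y-2\theta(x))+c\|x\|^2$. Since $\theta(x)=O(\|x\|^2)$, this proves~(i). The multiplier $\bar\lambda=(\frac12,\frac12)$ gives~(ii). For the last assertion, take for $\varphi$ a barrier provided by Theorem~\ref{thm-char}.
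\end{proof}

In the next two examples, $(r,\vartheta)$ are polar coordinates in $\R^2$.

\begin{example}[The copositive matrices do not determine the answer]
Let $K$ be the closed cone given by $\cos3\vartheta\ge0$. Since $K\cup(-K)=\R^2$, the $K$-copositive forms are the positive semidefinite ones, exactly as for a half-plane. There are no hollows, and every positive nodal domain contains an open half-plane. So $K$ is not a perforated quadric cone, although a half-plane is.
\end{example}

\begin{example}[Derivability cannot be omitted in Theorem~\ref{thm-nec}]
Near the origin put $\varphi=r^2\cos(2\vartheta+\log\log(1/r))$ and $\theta=r^2-\varphi$. Both functions are $C^{1,1}$, and every limiting Hessian of $\varphi$ at $0$ has eigenvalues $2$ and $-2$. The origin is an isolated local solution of order~$2$ of~\eqref{model}. For $\bar\lambda=(\frac12,\frac12)$, the set $X^0$ is a double spiral, and $T(0,X^0)$ is the subspace $\R^2\times\{0\}$. No limiting Hessian of the Lagrangian is copositive on it.
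\end{example}

\section{Linear selections on convex cones}\label{S5}

One may ask for less than a limiting Hessian: a matrix in the generalized Hessian, or any linear choice of $z$ in~\eqref{AT}. For convex cones, neither relaxation changes the answer.

\begin{theorem}\label{thm-convex}
For a closed convex cone $K\subset\R^n$, the following assertions are equivalent:

{\rm(i)} $K$ is a Lorentz cone in the sense of Example~{\rm\ref{ex-perf}(a)}.

{\rm(ii)} For every $\varphi\in\mathcal F(K)$, some matrix in $\Hess\varphi(0)$ is $K$-copositive.

{\rm(iii)} For every $\varphi\in\mathcal F(K)$, some matrix in $\co\Hess\varphi(0)$ is $K$-copositive.

{\rm(iv)} For every $\varphi\in\mathcal F(K)$, there is a matrix $A$, not necessarily symmetric, such that $Av\in\partial^2\varphi(0)(v)$ and $\langle Av,v\rangle\ge0$ for all $v\in K$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm-char} gives (i)$\Rightarrow$(ii). Clearly (ii) implies~(iii), and it implies~(iv) by~\eqref{sel}. Suppose that (i) fails. We construct one function that violates both (iii) and~(iv). As before, we may assume that $K$ spans $\R^n$, and we may change linear coordinates.

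\emph{Step 1: a superharmonic function.} The cone $K$ is neither $\R^n$ nor a half-space, so $K\cup(-K)\ne\R^n$. Lemma~\ref{lem-support} gives an indefinite $K$-copositive form $q(x)=\langle Qx,x\rangle$, and we may assume that the coordinate vectors lie in $K\cap\{q=0\}$. In particular, no matrix with negative trace is $K$-copositive.

We claim that $\{q=0\}\not\subset K\cup(-K)$. Suppose otherwise. Since $q$ has no local minimum, it is positive on $\operatorname{int}K$. Fix $x\in\operatorname{int}K$. If $a\in K$ and $q(a)=0$, then $a$ minimizes $q$ on $K$, so $\langle Qa,\cdot\rangle\ge0$ on $K$. Hence $\langle Qa,x\rangle\neq0$ for every zero $a$ of $q$ outside $\ker Q$. Thus all zeros of $q$ in the hyperplane $(Qx)^\perp$ lie in $\ker Q$, and $q$ is semidefinite on this hyperplane. As $q$ is indefinite and $q(x)>0$, it has exactly one positive eigenvalue.

The positive nodal domain $N$ containing $\operatorname{int}K$ is therefore the interior of a Lorentz cone. Every $a\in\bd N\setminus\ker Q$ lies in $K$, because $-a\notin\cl N$. The closed convex hull of these points is $\cl N$. So $K=\cl N$, a contradiction, and the claim follows.

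Apply Lemma~\ref{lem-alt} to the cone $K\cup(-K)$ with $B=\emptyset$. The claim and Proposition~\ref{nodal}(ii) exclude~(b). Replacing the function $u(x)$ in~(a) by $u(x)+u(-x)$, we obtain an even homogeneous function, smooth off the origin, such that
\begin{equation}\label{open}
u>0\ \text{ on }K\cap\Sp,\qquad\Delta u<0\ \text{ on }\Sp .
\end{equation}

\emph{Step 2: a generic perturbation.} Put $m=n^2+1$. Let $\mathcal P_k$ be the space of forms of degree $2k$, and write $\varphi_p=p/\|\cdot\|^{2k-2}$ for $p\in\mathcal P_k$. The function $u$ can be approximated in $C^2(\Sp)$ by even polynomials. So we can fix $k\ge m$ such that $\varphi_p$ satisfies~\eqref{open} for all $p$ in a nonempty open subset of $\mathcal P_k$.

For pairwise nonparallel $x_1,\dots,x_m\in\Sp$, the linear map $p\mapsto(\nabla\varphi_p(x_i))_{i=1}^m$ is onto $\R^{nm}$. To see this, fix $i$, choose linear forms $l_j$ with $l_j(x_j)=0$ and $l_j(x_i)=1$ for $j\ne i$, and take
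\[
p=\langle\xi,\cdot\rangle\,\langle x_i,\cdot\rangle^{2k-2m+1}\prod_{j\ne i}l_j^2,\qquad\xi\in\R^n.
\]
Then $\nabla\varphi_p(x_j)=0$ for $j\neq i$, while $\nabla\varphi_p(x_i)=\xi+\langle\xi,x_i\rangle e$ for a fixed vector $e$. Euler's identity gives $\langle e,x_i\rangle=1$, so the last expression is an invertible linear function of $\xi$.

Consider the triples $(p,A,(x_i))$, with $A\in\R^{n\times n}$ and $(x_i)$ as above, such that $\nabla\varphi_p(x_i)=A^\top x_i$ for all $i$. They form a semialgebraic set of dimension
\[
(\dim\mathcal P_k-nm)+n^2+m(n-1)=\dim\mathcal P_k-1 .
\]
Its projection to $\mathcal P_k$ has empty interior. Hence some $\varphi=\varphi_p$ satisfies~\eqref{open} and
\begin{equation}\label{finite}
\{x\in\Sp\mid\nabla\varphi(x)=A^\top x\}\ \text{ is finite for every matrix }A .
\end{equation}
With $\varphi(0)=0$, we have $\varphi\in\mathcal F(K)$ and $\Hess\varphi(0)=\{\nabla^2\varphi(x)\mid x\in\Sp\}$. Every matrix in the convex hull of this set has negative trace, so (iii) fails.

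\emph{Step 3: linear selections.} The function $\langle v,\nabla\varphi\rangle$ is odd and positively homogeneous of degree one. It has a Fr\'echet subgradient at the origin only if it is linear. Therefore
\[
\partial^2\varphi(0)(v)=\{\nabla^2\varphi(x)v\mid x\in\Sp\},\qquad v\in\R^n .
\]
Suppose that $Av\in\partial^2\varphi(0)(v)$ for all $v\in K$. A semialgebraic multifunction with nonempty values has a semialgebraic selection, and a semialgebraic map on a ball is $C^1$ on some smaller ball; see~\cite{vdD}. So there are an open ball $U\subset K$ and a $C^1$ map $x\colon U\to\Sp$ such that
\begin{equation}\label{xv}
\nabla^2\varphi(x(v))v=Av,\qquad v\in U .
\end{equation}
Since $\nabla^2\varphi(x)x=\nabla\varphi(x)$, taking the inner product with $x(v)$ gives
\[
\langle\nabla\varphi(x(v)),v\rangle=\langle Av,x(v)\rangle .
\]
Differentiate this identity in $v$. The terms containing the derivative of $x(\cdot)$ cancel by~\eqref{xv}, and we are left with $\nabla\varphi(x(v))=A^\top x(v)$. By~\eqref{finite}, $x(\cdot)$ is a constant $x_0$. Then $A=\nabla^2\varphi(x_0)$ by~\eqref{xv}, so $A$ has negative trace. Thus (iv) fails.
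\end{proof}

By Corollary~\ref{cor-real}, the function just constructed is the Lagrangian of a problem~\eqref{P} to which~\eqref{AT} applies. We now turn to regular constraints. The critical cone $C(\bar x)$ consists of the vectors $v$ with $\langle\nabla f(\bar x),v\rangle=0$, $\langle\nabla g_i(\bar x),v\rangle\le0$ for active $i$, and $\langle\nabla h_j(\bar x),v\rangle=0$ for all $j$.

\begin{corollary}\label{cor-poly}
Let $\bar x$ be a local solution of~\eqref{P} and let $(\bar\lambda,\bar\mu)\in\Lambda(\bar x)$. Suppose that the MSCQ holds at $\bar x$ for the system in which the constraints with $\bar\lambda_i>0$ are written as equalities. If at most two active inequality constraints have $\bar\lambda_i=0$, then some limiting Hessian of $\mathcal L(\cdot,\bar\lambda,\bar\mu)$ at $\bar x$ is copositive on $C(\bar x)$.
\end{corollary}

\begin{proof}
This system defines $X^0$, and its linearized cone is $C(\bar x)$. For $v\in C(\bar x)$ the constraint violation at $\bar x+tv$ is $o(t)$, so $v$ is a derivable tangent to $X^0$; compare \cite[Proposition~3.3]{AT}. The cone $C(\bar x)$ is cut out of a subspace by at most two linear inequalities, so it is a Lorentz cone. Theorem~\ref{thm-nec} applies.
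\end{proof}

Theorem~\ref{thm-convex} shows that the number two cannot be increased. For the generalized Hessian, this can be seen explicitly.

\begin{example}
Project $x\in\R^3$ orthogonally onto the plane $x_1+x_2+x_3=0$. Let $(r,\vartheta)$ be the polar coordinates of the projection, chosen so that the three coordinate vectors have angles $0$ and $\pm2\pi/3$. Put
\[
f(x)=r^2\Big(\tfrac25\cos3\vartheta+\tfrac1{64}\cos6\vartheta-\tfrac25\Big)+\gamma(x_1x_2+x_2x_3+x_3x_1).
\]
This function is $C^{1,1}$, and its first term is positive at the coordinate vectors. So for large $\gamma$ the origin is an isolated solution of order~$2$ of $\min\{f(x)\mid x\ge0\}$. The only multiplier is zero, and $X^0=\R^3_+$. The Hessian of $f$ exists exactly where $r>0$, and there
\[
\Delta f=-(1+\cos3\vartheta)^2-\tfrac1{10}.
\]
Hence every matrix in the generalized Hessian of $f$ at the origin has a negative diagonal entry.
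\end{example}

\section{Concluding remarks}

For $C^{1,1}$ problems, the shape of a cone of derivable tangents decides whether the second-order necessary condition can always be expressed by one limiting Hessian of the Lagrangian, for every prescribed multiplier. The cones for which it can are exactly the perforated quadric cones. For convex cones, the generalized Hessian and the linear selections of the limiting second-order subdifferential lead to the same class, namely the Lorentz cones. We have not classified the nonconvex cones for these two weaker requirements.

\end{document}
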